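# Beyond ambient coverage in multi-task offline learning: a low rank actor-critic built from convex programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning in $M$ linear MDPs with horizon $H$ whose Bellman backups share an unknown $k$-dimensional subspace of $\mathbb R^d$. For independent transitions drawn from a common distribution, we give a polynomial-time algorithm whose leading error term depends only on coverage *inside the unknown subspace*. No task diversity is assumed. For $M\ge d$, coverage in $\mathbb R^d$ enters with a coefficient of order $\sqrt H(d/M)^{1/4}$ times the one in the bound of Shi and Wu, whose algorithm is not computationally tractable. A second version of our algorithm uses exhaustive search. It improves their bound for all $M$ and $H$, and for $H=1$ it is minimax optimal up to logarithms, however unevenly the tasks are covered. We also show that sharing the subspace only among the value functions of policies is not enough for such guarantees.

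## 1 Introduction

An offline learner cannot ask for more data. When each task comes with a small data set, it has to borrow from related tasks. The simplest model of relatedness puts the parameters of all $M$ tasks in one unknown $k$-dimensional subspace of a $d$-dimensional feature space.

In regression, such a subspace can be estimated by spectral methods [Kong et al., 2020, Duchi et al., 2022, Niu et al., 2024]. The optimal accuracy depends on task diversity, meaning the strength of the weakest shared direction [Cai et al., 2026]. In reinforcement learning (RL), Hu et al. [2021] treat the online problem through a nonconvex program, and Lu et al. [2021] use a generative model and diverse tasks. Offline, Ishfaq et al. [2024] and Bose et al. [2024] allow nonlinear representations but need a likelihood oracle over finite classes of transition models. Ishfaq et al. measure coverage in the true representation, provided every action is logged with probability bounded below. Kausthubh and Bharadwaj [2025] use a risk minimization oracle and require coverage of all policies.

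The closest work is Shi and Wu [2022], who extend the pessimistic actor-critic of Zanette et al. [2021] to the low rank linear model. Apart from an optimization error, they state that the total suboptimality against any policies $\pi=(\pi_m)$ satisfies

$$\mathrm{Gap}(\pi)\le\tilde O\Big(\sqrt{k(M+d)}\sum_{h=1}^H\|\hat u_h\|_2\Big),\qquad \hat u_{h,m}=\mathbb E_{\pi_m}\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}},\tag{1}$$

where $\Sigma_{h,m}$ is the regularized design matrix of task $m$. They leave two problems open. Their critic is intractable, and under uneven coverage (1) can exceed the bound $\tilde O(\sqrt d\sum_h\|\hat u_h\|_1)$ for learning the tasks separately. There is also a third limitation: $\hat u$ measures coverage in all of $\mathbb R^d$. With $n$ samples per task it is typically $\sqrt{d/n}$, so (1) needs $n\gg kd$ however many tasks there are.

We address all three. Our setting is independent transitions from a common distribution, with the shared subspace imposed on Bellman backups. For $M\ge d$, a polynomial-time algorithm achieves (Theorem 1)

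$$\mathrm{Gap}(\pi)\le\tilde O\Big(\sum_{h=1}^H\Big[\sqrt k\,\|u^B_h\|_1+\sqrt{Hk}\,(Md)^{1/4}\|\bar u_h\|_2\Big]\Big).$$

Here $u^B$ is coverage in the true $k$-dimensional representation and $\bar u$ is coverage in $\mathbb R^d$. The first term is the separate-task bound for a learner who knows the representation. The second, divided by $M$, has a coefficient that vanishes as $M$ grows. The algorithm also satisfies the separate-task bound.

When $M<H^2d$, our polynomial-time guarantee can lose a factor of up to $\sqrt H$ against (1). Theorem 2 removes this loss by exhaustive search, and Theorem 3 gives a matching lower bound for $H=1$.

## 2 Background and formulation

### 2.1 Collection of Markov decision processes

The $M$ tasks share a state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H$. Task $m$ has mean rewards $r_{h,m}$, transitions $\mathbb P_{h,m}$ and a known initial state $s_{1,m}$. Its Bellman operator is

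$$\mathcal T_{h,m}V(s,a)=r_{h,m}(s,a)+\mathbb E_{s^+\sim\mathbb P_{h,m}(\cdot|s,a)}V(s^+).$$

As in Shi and Wu, values are normalized so that $|Q^\pi_{h,m}|\le1$ for every policy. Hence $|\mathcal T_{h,m}V|\le3$ whenever $|V|\le1$. For learned policies $\pi_{\mathrm{ALG},m}$, put

$$\mathrm{Gap}(\pi)=\sum_{m=1}^M\Big[V^{\pi_m}_{1,m}(s_{1,m})-V^{\pi_{\mathrm{ALG},m}}_{1,m}(s_{1,m})\Big].$$

**Assumption 1** (Data). *Stage $h$ of task $m$ has $n_{h,m}\ge4$ tuples $(s_i,a_i,r_i,s_i^+)$, and all tuples are independent. The pairs $(s_i,a_i)$ follow one unknown distribution $p$. Given the pair, $r_i-r_{h,m}(s_i,a_i)$ is centered and 1-sub-Gaussian, and $s_i^+\sim\mathbb P_{h,m}(\cdot|s_i,a_i)$.*

### 2.2 Multi-task linear RL and coverage

A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known, as are $k\le d$ and $\rho\in[1,3\sqrt d]$.

**Assumption 2** (Low rank backups). *There are unknown $B_h\in\mathbb R^{d\times k}$ with orthonormal columns such that, for every $V:\mathcal S\to[-1,1]$ (only $V=0$ when $h=H$),*

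$$\mathcal T_{h,m}V=\langle\phi,\theta_{h,m}(V)\rangle,\qquad\theta_{h,m}(V)\in\operatorname{span}(B_h),\qquad\|\theta_{h,m}(V)\|\le\rho .$$

Shi and Wu assume a linear MDP and state the subspace condition only for the parameters of $Q^\pi$, which is weaker. Their critic nevertheless fits Bellman backups by rank-$k$ matrices, and Hu et al. impose their condition on backups explicitly. Proposition 4 shows that no algorithm attains (1) under the weaker reading.

Let

$$\Sigma=\mathbb E_p\phi\phi^\top,\qquad\Sigma_{h,m}=\rho^{-2}I+\sum_i\phi_i\phi_i^\top,\qquad\Gamma_{h,m}=n_{h,m}\Sigma+\rho^{-2}\big(\sqrt{d/M}+d/M\big)I .$$

Besides $\hat u_{h,m}$ from (1), we use three population coverage coefficients. Expectations are over the stage-$h$ pair under $\pi_m$:

$$u_{h,m}=\mathbb E\|\phi\|_{(n_{h,m}\Sigma+\rho^{-2}I)^{-1}},\qquad\bar u_{h,m}=\mathbb E\|\phi\|_{\Gamma_{h,m}^{-1}},\qquad u^B_{h,m}=\mathbb E\|B_h^\top\phi\|_{(B_h^\top\Gamma_{h,m}B_h)^{-1}} .$$

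Dropping the index $m$ gives a vector in $\mathbb R^M$.

Let $n_{\max}=\max n_{h,m}$ and $L=\log(dHMn_{\max}/\delta)$. We write $a\lesssim b$ if $a\le(CL)^Cb$ for an absolute constant $C$. A tuning parameter *of order $b$* equals $(CL)^Cb$ with $C$ sufficiently large.

Comparisons with (1) use the normalization of Shi and Wu, $\rho=O(1)$. In that case $u\lesssim\hat u\lesssim u$ with high probability (Appendix B).

## 3 Low rank actor-critic algorithm

Pooling controls the *sum* of the tasks' squared estimation errors, but does not reveal which tasks carry them. Our critic therefore returns a lower bound for each possible error level. The actor then hedges against every allocation of levels that respects the total.

### 3.1 Pessimistic critic: nested convex confidence sets

**Definition 1** (Valid critic). *At stage $h$, a critic receives finitely many functions $V:\mathcal S\to[-1,1]$ for each task. For each level $x\ge0$ it returns functions $Q^x_{h,m}[V]$ and a width $b^x_{h,m}\ge0$ on $\mathcal S\times\mathcal A$. The width is common to all the task's functions $V$, and is concave and nondecreasing in $x$. The critic is valid with levels $x^*_{h,m}$ if, pointwise and for each submitted $V$,*

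$$Q^x_{h,m}[V]\le\mathcal T_{h,m}V\ \text{ for }x\ge x^*_{h,m},\qquad Q^x_{h,m}[V]\ge\mathcal T_{h,m}V-b_{h,m}^{\,x+x^*_{h,m}}\ \text{ for }x\ge0.\tag{2}$$

The levels $x^*$ are unknown to the algorithm.

Fix $h$. For each task, let $n$ be the power of two with $4n\le n_{h,m}<8n$, and keep four disjoint blocks of $n$ tuples, numbered $0$ to $3$. Tasks with the same $n$ form a group, and groups are processed separately. A *column* $c=(m,V)$ is a task together with one of its submitted functions. Its responses are $Y_i=r_i+V(s_i^+)$.

**Algorithm 1: Spectral critic** (for a group of $g$ tasks)

Put $N=\sqrt{gd}+d$. Choose $\lambda,\tau,\alpha,\beta$, in this sequence, of orders $N/(g\rho^2)$, $N$, $\sqrt k$, $\sqrt d$.

1. Let $\Lambda=\lambda I+g^{-1}\sum_i\phi_i\phi_i^\top$, summing over block 0 of every task in the group. Put $\tilde\phi=\Lambda^{-1/2}\phi$.
2. Let $\xi_c$ and $\xi_c'$ be the sums of $\tilde\phi_iY_i$ over blocks 1 and 2 of the column's task. Put
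$$\hat G=\tfrac12\sum_c(\xi_c\xi_c'^\top+\xi_c'\xi_c^\top),\qquad A=2I+\hat G/\tau .$$
Let $P$ project onto the eigenvectors of $A$ with eigenvalue above 3. Abort if $A$ is not positive definite.
3. On block 3, let $t_c$ be the sum of those vectors $P\tilde\phi_iY_i$ that have norm at most $\sqrt k$. Let $t'_c$ be the sum of those $\tilde\phi_iY_i$ that have norm at most $\sqrt d$.
4. Define
$$\mathcal C(x;t,t')=\big\{\vartheta:\ \|\vartheta\|_{A^{-1}}\le x,\ \ \|P\vartheta-t\|\le\alpha+x,\ \ \|\vartheta-t'\|\le\beta,\ \ \|\Lambda^{-1/2}\vartheta\|\le\rho\big\}.$$
With $\min\emptyset=+\infty$, return
$$Q^x_{h,m}[V]=\min_{\vartheta\in\mathcal C(x;t_c,t_c')}\langle\tilde\phi,\vartheta\rangle,\qquad b^x_{h,m}=2\max_{\Delta\in\mathcal C(x;0,0)}\langle\tilde\phi,\Delta\rangle .$$

The cross-product of independent replicas in step 2 comes from Kong et al., Duchi et al. and Niu et al. We use it without trying to recover $B_h$, which may be impossible. The learned quadratic form $\|\cdot\|_{A^{-1}}$ recalls Argyriou et al. [2008], and norm truncation is in the spirit of Catoni and Giulini [2018].

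### 3.2 The actor: a game over error levels

Given a budget $R$, let $\mathcal X$ be the grid $R/\sqrt M,\ 2R/\sqrt M,\ 4R/\sqrt M,\dots$, ending at its first point that is at least $4R$. Let $\mathcal P$ be either $\mathcal X^H$ or the set of constant sequences in $\mathcal X^H$. Write $\operatorname{clip}$ for truncation to $[-1,1]$, and break ties between actions in a fixed order.

**Algorithm 2: Actor**

1. Set $U^y_{H+1,m}=V^{y,x}_{H+1,m}=0$ for all $x,y\in\mathcal P$.
2. For $h=H,\dots,1$, submit all $U^y_{h+1,m}$ and $V^{y,x}_{h+1,m}$ to the critic. With $F=Q^{y_h}_{h,m}[U^y_{h+1,m}]-b^{y_h}_{h,m}$, set
$$\pi^y_{h,m}(s)=\arg\max_aF(s,a),\qquad U^y_{h,m}(s)=\operatorname{clip}\max_aF(s,a),$$
$$V^{y,x}_{h,m}(s)=\operatorname{clip}\,Q^{x_h}_{h,m}[V^{y,x}_{h+1,m}]\big(s,\pi^y_{h,m}(s)\big).$$
3. Over distributions $q_m,\nu_m$ on $\mathcal P$, solve
$$v^*=\max_q\ \min_{\nu:\ \sum_m\mathbb E_{\nu_m}x_h^2\le5R^2\ \forall h}\ \sum_m\mathbb E_{y\sim q_m,\,x\sim\nu_m}V^{y,x}_{1,m}(s_{1,m}).$$
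4. In task $m$, draw $y\sim q_m$ and follow $\pi^y_m$.

Each candidate $\pi^y_m$ comes from pessimistic value iteration [Jin et al., 2021]. Value functions indexed by a confidence level also appear in Hong et al. [2022]. Here the levels are coupled across tasks through step 3, which is a linear program by duality.

## 4 Main results

The first guarantee has two parts: the *within-subspace error*, and the *representation error* paid for not knowing $B_h$. As usual, we count linear and second-order cone programs as solvable in polynomial time.

**Theorem 1** (Gap guarantee in polynomial time). *Let Assumptions 1 and 2 hold, and put $\kappa=\sqrt{Hk(\sqrt{Md}+d)}$. Run Algorithm 2 with the spectral critic, constant sequences, and $R$ of order $\kappa$. With probability at least $1-\delta$, simultaneously for all $\pi$,*

$$\mathrm{Gap}(\pi)\lesssim\sum_{h=1}^H\min\Big\{\sqrt k\|u^B_h\|_1+\kappa\|\bar u_h\|_2,\ \ \sqrt k\|u_h\|_1+\kappa\|u_h\|_2,\ \ \sqrt d\|u_h\|_1\Big\}.$$

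*Computing and executing the policies takes time polynomial in $d,M,H,n_{\max}$ and $|\mathcal A|$.*

**Remark.** The third entry is the separate-task bound. The second implies (1) if $M\ge H^2d$ or $H=O(1)$, and is always within $O(\sqrt H)$ of it.

The first entry gives the main gain. Consider tabular tasks with $d$ state-action pairs, uniform $p$ and $n$ samples per stage. Suppose the pairs fall into $k$ unknown clusters of equal size, and each task's rewards and transitions depend only on the cluster. Then $\rho=3\sqrt d$ is admissible, $u^B\le\sqrt{k/n}$ and $\bar u\le\sqrt{d/n}$. For $M\ge H^2d^3/k^2$ we obtain

$$\mathrm{Gap}(\pi)/M\lesssim Hk/\sqrt n .$$

This is free of $d$ up to logarithms, and holds even for $n\ll d$. The expression in (1) is of order $H\sqrt{kd/n}$ per task when $n\gg d$, and is vacuous otherwise.

For the next result, define

$$K(u)=\max\{\langle x,u\rangle:\ \|x\|_2^2\le kd,\ \|x\|_\infty^2\le d\}.$$

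**Theorem 2** (Uneven coverage, without computational efficiency). *Let Assumptions 1 and 2 hold, except that the logged state-action pairs may be arbitrary and fixed. Run Algorithm 2 with the search critic of Appendix C, $\mathcal P=\mathcal X^H$, and $R$ of order $\sqrt{kd}$. With probability at least $1-\delta$, simultaneously for all $\pi$,*

$$\mathrm{Gap}(\pi)\lesssim\sum_{h=1}^H\Big[\sqrt k\,\|\hat u_h\|_1+K(\hat u_h)\Big].$$

**Remark.** Since $K(u)\le\min\{\sqrt{kd}\|u\|_2,\sqrt d\|u\|_1\}$, this implies both (1) and the separate-task bound for all $M$ and $H$.

It can be much smaller than either. Let $M\ge d$, and let one task have coefficient $\sigma$ while the others have $\sigma\sqrt{d/k}/M$. Per stage, our bound is $O(\sigma\sqrt d)$. The other two are $\Omega(\sigma\sqrt{kM})$ and $\Omega(\sigma d/\sqrt k)$.

By Lemma 1 below, running both versions and keeping the one with the larger $v^*$ gives the guarantees of both theorems.

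**Theorem 3** (Lower bound). *Let $H=1$, $k\le d/2$, $t\ge1$, $n\ge(1+t)^2d^2$ and $z\in(0,\sqrt{d/n}]^M$. For every algorithm there are two instances satisfying Assumptions 1 and 2 with $\rho=1$ and $n$ samples per task, in which every action at $s_{1,m}$ has $\|\phi\|_{(n\Sigma)^{-1}}=z_m$, such that:*

*(a) in the first, $\mathbb E\,\mathrm{Gap}(\pi^\star)\ge\sqrt k\|z\|_1/8$;*

*(b) in the second, $\mathbb E\,\mathrm{Gap}(\pi^\star)\ge K(z)/8$, although $u^B_{1,m}\le\sqrt k\,z_m/t$.*

Thus for $H=1$, Theorem 2 is optimal up to logarithms for every shape of the coverage vector. Taking $t$ large in (b) shows that some term involving coverage in $\mathbb R^d$ is unavoidable in Theorem 1.

**Proposition 4** (Low rank values are not enough). *For arbitrarily large $d$ there is a family of linear MDP collections with $H=2$ and $M=d$, satisfying Assumption 1, with the following properties. At each stage, the parameters of all $Q^\pi_{h,m}$ have norm at most 1 and lie on one line. Some optimal $\pi^\star$ has $\hat u_{h,m}\lesssim d^{-1/4}$ with high probability. Yet every algorithm has $\mathbb E\,\mathrm{Gap}(\pi^\star)\ge M/10$ on some member of the family.*

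On this family, (1) with $k=1$ would give $\tilde O(Md^{-1/4})$.

## 5 Conclusion and discussion

Under a common sampling distribution and low rank backups, spectral computations and convex programs suffice for pessimistic multi-task learning. With enough tasks, the leading error depends only on coverage in the shared representation.

Several questions remain. For $M>d$, the representation error in Theorem 1 contains $\sqrt{Md}$ where the lower bound has $d$, and we do not know which is correct. We also do not know whether a polynomial-time method can avoid the factor $\sqrt H$ or the common sampling distribution. Finally, like Shi and Wu we keep the norm inside the expectation in every coverage coefficient. For a single task, Zanette et al. obtain the smaller norm of the expected feature.

## Appendix A: Analysis of the actor

**Lemma 1.** *Suppose the critic is valid with levels satisfying $\sum_m(x^*_{h,m})^2\le R^2$ for each $h$. If $\mathcal P$ consists of constant sequences, suppose also that $x^*_{h,m}$ does not depend on $h$. Then $v^*\le\sum_mV_{1,m}^{\pi_{\mathrm{ALG},m}}(s_{1,m})$, and for all $\pi$,*

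$$\mathrm{Gap}(\pi)\le\sum_mV^{\pi_m}_{1,m}(s_{1,m})-v^*\le3\sum_h\max_{y\in\mathbb R_+^M,\ \|y\|_2\le7R}\ \sum_m\mathbb E_{\pi_m}b^{y_m}_{h,m}.$$

*Proof.* We drop $m$ when discussing one task.

**Pessimism.** If $x\ge x^*$ coordinatewise, the first part of (2) and backward induction give $V^{y,x}_h\le V^{\pi^y}_h$. Round each $x^*_{h,m}$ up to the grid. The result is at most $\max\{2x^*_{h,m},R/\sqrt M\}$, so the squares sum over $m$ to at most $5R^2$. Point masses at the rounded sequences are therefore a feasible $\nu$. This proves the first claim.

**Penalized values.** For a policy $\pi$ and nonnegative penalties $b=(b_h)$, define $J_{H+1}=0$ and

$$J_h(\pi;b)(s)=\max\Big\{-1,\ \mathbb E_{a\sim\pi_h(s)}\big[\mathcal T_hJ_{h+1}(\pi;b)-b_h\big](s,a)\Big\}.$$

By induction, $J_h$ is convex and nonincreasing in $b$, satisfies $J_h\le V^\pi_h\le1$, and obeys

$$J_1(\pi;b)(s_1)\ge V_1^\pi(s_1)-\sum_h\mathbb E_\pi b_h .\tag{3}$$

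Write $b^x=(b_h^{x_h})_h$. The second part of (2) and induction give

$$V_h^{y,x}\ge J_h(\pi^y;b^{x+x^*}).\tag{4}$$

Clipping from above does no harm here, because $J_h\le1$.

If $y\ge x^*$, then concavity, monotonicity and nonnegativity give $b^{y+x^*}\le2b^y$. The function $F$ in Algorithm 2 therefore lies between $\mathcal T_hU^y_{h+1}-3b_h^{y_h}$ and $\mathcal T_hU^y_{h+1}-b_h^{y_h}$. Since $\pi^y$ is greedy for $F$, induction gives, for every $\pi$,

$$J_h(\pi^y;b^y)\ge U^y_h\ge J_h(\pi;3b^y).\tag{5}$$

**A response to each $\nu$.** Fix a feasible $\nu$. Put $\bar x_m=\mathbb E_{\nu_m}x$, and let $y_m$ be $\bar x_m+x^*_m$ rounded up to the grid. For each $h$, Jensen's inequality gives $\|\bar x_h+x^*_h\|_2\le(\sqrt5+1)R<4R$, so $y_m\in\mathcal P$. Since $\bar x_{h,m}\ge R/\sqrt M$, rounding at most doubles each entry, and $\|y_h\|_2\le7R$.

By (4), convexity of $J$, concavity of the widths, and (5),

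$$\mathbb E_xV_1^{y,x}\ \ge\ J_1\big(\pi^y;\mathbb E_xb^{x+x^*}\big)\ \ge\ J_1(\pi^y;b^y)\ \ge\ J_1(\pi;3b^y).$$

Apply (3) and sum over tasks. The game is bilinear on compact convex sets, so the minimax theorem turns this bound for each $\nu$ into the claimed bound on $v^*$. ∎

## Appendix B: Proof of Theorem 1

We use the matrix Rosenthal inequality [Chen et al., 2012, Theorem A.1], after symmetrization and Hermitian dilation. For independent centered $d_1\times d_2$ random matrices $S_i$ and $q\ge2\log(d_1+d_2+1)$, it states

$$\Big(\mathbb E\big\|\textstyle\sum_iS_i\big\|^q\Big)^{1/q}\le C\sqrt{qv}+Cq\big(\mathbb E\max_i\|S_i\|^q\big)^{1/q},\tag{6}$$

where $v=\max\{\|\sum_i\mathbb ES_iS_i^\top\|,\ \|\sum_i\mathbb ES_i^\top S_i\|\}$.

Take $q=CL$. With at most $e^L$ summands, the right side is $\lesssim\sqrt v+\max_i(\mathbb E\|S_i\|^q)^{1/q}$. By Markov's inequality, $e$ times this bound holds with probability $1-e^{-q}$. We use (6) polynomially many times, so all the bounds below hold together with probability $1-\delta$.

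Fix a stage and a group, and condition on the data of later stages. The submitted functions are then fixed and independent of the current data. For a column $c=(m,V)$, put

$$\theta_c=\theta_{h,m}(V),\qquad\vartheta_c=\Lambda^{1/2}\theta_c,\qquad\mu_c=\Lambda^{-1/2}n\Sigma\theta_c,\qquad e_c=\vartheta_c-\mu_c .$$

Thus $\mathcal T_{h,m}V=\langle\tilde\phi,\vartheta_c\rangle$. Given block 0, both $\xi_c$ and $\xi'_c$ have mean $\mu_c$.

**Step 1: whitening.** Let $\Gamma=n\Sigma+\lambda I$. The matrix $\Gamma^{-1/2}(\Lambda-\Gamma)\Gamma^{-1/2}$ is a sum of independent centered terms of norm at most $1/(g\lambda)$, with $v\le1/(g\lambda)$. Since $N/\rho^2\ge1/9$, the choice of $\lambda$ and (6) give

$$\Gamma/2\preceq\Lambda\preceq3\Gamma/2 .$$

The same argument for one task, with $\lambda$ of order 1, shows $u\lesssim\hat u\lesssim u$ when $\rho=O(1)$.

Both $\|\tilde\phi\|^2$ and $\|\Gamma^{-1/2}\phi\|^2$ are at most $1/\lambda\le9gd/N\le9N$. Next,

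$$e_c=\Lambda^{-1/2}(\Lambda-\Gamma)\theta_c+\lambda\Lambda^{-1/2}\theta_c .$$

The second term has norm at most $\sqrt\lambda\rho\lesssim\sqrt{N/g}$. For the first, apply (6) to $\Gamma^{-1/2}(\Lambda-\Gamma)\theta_c$. Because $|\langle\phi,\theta_c\rangle|\le3$, its summands have norm $O(\sqrt N/g)$ and $v\le9d/g$. Hence

$$\|e_c\|^2\lesssim N/g\le2d .\tag{7}$$

Each task has $O(L^2)$ columns, so we may take $\tau\ge\sum_c\|e_c\|^2$.

**Step 2: the pooled matrix.** Condition on block 0. The responses have bounded conditional means and sub-Gaussian noise with parameter 2. Therefore $\operatorname{Cov}(\xi_c)\preceq CI$, and (6) gives $(\mathbb E\|\xi_c-\mu_c\|^q)^{1/q}\lesssim\sqrt N$.

Fix one of the actor's labels, $y$ or $(y,x)$. It selects one column per task. Let $W,Z,Z'$ be the $d\times g$ matrices with columns $\mu_c$, $\xi_c-\mu_c$ and $\xi'_c-\mu_c$. All columns of $Z$ and $Z'$ are independent.

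In the sum $ZZ'^\top=\sum_mZ_mZ_m'^\top$ we have $v\le Cgd$, and each summand has $L^q$ norm $\lesssim N$. So $\|ZZ'^\top\|\lesssim N$.

All $\mu_c$ lie in $\Lambda^{-1/2}\Sigma\operatorname{span}(B_h)$, so $W$ has rank at most $k$. Let the columns of $O$ be an orthonormal basis of its row space, and let $o_m^\top$ be the rows of $O$. In $ZO=\sum_mZ_mo_m^\top$ we have $\|o_m\|\le1$ and $v\le C\max\{k,d\}$. So $\|ZO\|\lesssim\sqrt N$, and likewise $\|Z'O\|\lesssim\sqrt N$. For a unit vector $a$,

$$\big|a^\top(W+Z)(W+Z')^\top a-\|W^\top a\|^2\big|\le\big(\|ZO\|+\|Z'O\|\big)\|W^\top a\|+\|ZZ'^\top\| .$$

Put $G=\sum_c\mu_c\mu_c^\top$. Apply the AM-GM inequality to the first term on the right and sum over labels. This gives $|a^\top(\hat G-G)a|\le\frac12a^\top Ga+\tau$, and hence

$$I+\frac{G}{2\tau}\preceq A\preceq3I+\frac{3G}{2\tau}\preceq6I+\frac3\tau\sum_c\vartheta_c\vartheta_c^\top .\tag{8}$$

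The last inequality uses $\sum_c\|e_c\|^2\le\tau$. Since $G$ has rank at most $k$, (8) gives $\operatorname{rank}P\le k$ and $\operatorname{tr}(A^{-1}G)\le2\tau k$.

**Step 3: validity.** Condition on blocks 0, 1 and 2. The vectors $X_i=P\tilde\phi_iY_i$ of block 3 satisfy $\sum_i\mathbb E\|X_i\|^2\le Ck$. Truncation moves the mean of their sum by at most $\sum_i\mathbb E\|X_i\|^2/\sqrt k\le C\sqrt k$. With (6), this gives $\|t_c-P\mu_c\|\le\alpha$. The same argument with $I$ in place of $P$, together with (7), gives $\|t'_c-\vartheta_c\|\le\beta$.

Set $x_c=\|\mu_c\|_{A^{-1}}+\|e_c\|$. Since $A\succeq I$, we have $\vartheta_c\in\mathcal C(x_c;t_c,t'_c)$. Moreover,

$$\sum_cx_c^2\le2\operatorname{tr}(A^{-1}G)+2\tau\lesssim kN .$$

Let $x^*_m$ be the largest $x_c$ over all stages and all columns of task $m$. Summing over $H$ stages and $O(L)$ groups gives $\sum_m(x_m^*)^2\le R^2$.

For $x\ge x_m^*$ the confidence set contains $\vartheta_c$, which is the first part of (2). For any $x$, every $\vartheta\in\mathcal C(x;t_c,t'_c)$ satisfies $(\vartheta_c-\vartheta)/2\in\mathcal C(x+x_m^*;0,0)$, which gives the second part. The sets $\mathcal C(x;0,0)$ contain $0$, increase with $x$, and have a convex graph in $(x,\Delta)$. So the widths are nonnegative, nondecreasing and concave.

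**Step 4: widths.** Let $\Delta\in\mathcal C(x;0,0)$, and let $\Pi$ project onto $\Lambda^{1/2}\operatorname{span}(B_h)$. For every vector $a$ we have $\langle a,\Delta\rangle\le x\|a\|_A$. The definition of $P$ and the last bound in (8) then give

$$\|(I-P)\Delta\|\le\sqrt3\,x,\qquad\|(I-\Pi)\Delta\|\le\sqrt6\,x .$$

Consequently $\|\Delta\|\le\min\{\alpha+3x,\beta\}$, and

$$\langle\tilde\phi,\Delta\rangle\le\|\Pi\tilde\phi\|\,\|\Delta\|+\sqrt6\,x\|\tilde\phi\|\le\alpha\|\Pi\tilde\phi\|+6x\|\tilde\phi\| .$$

Now $\|\Pi\tilde\phi\|=\|B_h^\top\phi\|_{(B_h^\top\Lambda B_h)^{-1}}$. Also $\Lambda\succeq\Gamma_{h,m}/16$, because $n>n_{h,m}/8$ and $g\le M$. Therefore

$$b^x_{h,m}\lesssim\sqrt k\,\|B_h^\top\phi\|_{(B_h^\top\Gamma_{h,m}B_h)^{-1}}+x\|\phi\|_{\Gamma_{h,m}^{-1}} .$$

The last constraint defining $\mathcal C$ gives $\|\Lambda^{-1/2}\Delta\|^2_{n_{h,m}\Sigma+\rho^{-2}I}\le16\|\Delta\|^2+1$. So also

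$$b^x_{h,m}\lesssim\min\{\sqrt k+x,\sqrt d\}\,\|\phi\|_{(n_{h,m}\Sigma+\rho^{-2}I)^{-1}} .$$

Insert these bounds into Lemma 1 and apply Cauchy–Schwarz over tasks. This gives the three entries of the minimum.

**Step 5: running time.** There are $O(\log^2(2M))$ columns per task and stage. Once $\Lambda,A,t_c,t_c'$ are stored, evaluating a value function or policy at a state takes $O(|\mathcal A|)$ second-order cone programs in $\mathbb R^d$, with no recursion over stages. Training evaluates only at logged next states and initial states. The final linear program has $O(M\log(2M))$ variables. ∎

## Appendix C: The search critic and proof of Theorem 2

**Construction.** Take $\alpha,\beta$ of orders $\sqrt k,\sqrt d$, and put $\gamma(x)=2+\min\{2\alpha+x,2\beta\}$. With $\epsilon=(n_{\max}+1)^{-1/2}$, fix two nets:

- $\mathcal B$ is an $(\epsilon/\rho)$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns. It has $\log|\mathcal B|\lesssim kd$.
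- $\mathcal W$ is an $\epsilon$-net of the ball of radius $\rho(2+2\beta)$ in $\mathbb R^k$.

At each stage the critic selects some $\hat B_h\in\mathcal B$. Given $\hat B_{h+1}$, let $\mathcal V_m$ consist of the functions $s\mapsto\operatorname{clip}f(s,\arg\max_af'(s,a))$, where $f$ and $f'$ range over

$$\langle\phi,\hat B_{h+1}w\rangle-j\gamma(x)\|\phi\|_{\Sigma_{h+1,m}^{-1}},\qquad w\in\mathcal W,\ x\in\mathcal X,\ j\in\{1,3\}.$$

For $h=H$ put $\mathcal V_m=\{0\}$. Then $\log|\mathcal V_m|\lesssim k$. The parameter $\beta$ enters this bound only through $\log\beta$, so the tuning constants can be chosen consistently.

Drop the index $h$, and put $\xi_m(V)=\Sigma_m^{-1/2}\sum_i\phi_iY_i$. Let $\Pi_m(B')$ project onto $\Sigma_m^{1/2}\operatorname{span}(B')$, and let $\Pi_m(B',B'')$ project onto $\Sigma_m^{1/2}\operatorname{span}(B',B'')$. Define

$$D_m(B',B'')=\max_{V\in\mathcal V_m}\big\|\big(\Pi_m(B',B'')-\Pi_m(B')\big)\xi_m(V)\big\| .$$

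In the manner of estimation by pairwise tests (Le Cam, Birgé), select any $\hat B\in\mathcal B$ satisfying

$$\max_{B''\in\mathcal B}\sum_m\big(D_m(\hat B,B'')-\alpha\big)_+^2\le\frac{R^2}4,\qquad\max_{m,\,V\in\mathcal V_m}\big\|(I-\Pi_m(\hat B))\xi_m(V)\big\|\le\beta.\tag{9}$$

If there is none, choose $\hat B$ arbitrarily. Write $\Pi_m(\hat B)\xi_m(V)=\Sigma_m^{1/2}\hat B\hat w$, and round $\hat w$ to a nearest $\tilde w\in\mathcal W$. Return

$$Q^x_m[V]=\langle\phi,\hat B\tilde w\rangle-\gamma(x)\|\phi\|_{\Sigma_m^{-1}},\qquad b_m^x=2\gamma(x)\|\phi\|_{\Sigma_m^{-1}} .$$

Every function the actor submits belongs to $\mathcal V_m$.

**Concentration.** Condition on the later stages, which fixes each $\mathcal V_m$. Let $B^\circ\in\mathcal B$ be nearest to $B$. Put

$$o_m(V)=\Sigma_m^{1/2}B^\circ B^\top\theta_m(V),\qquad\eta_m(V)=\xi_m(V)-o_m(V).$$

The net error $\|o_m(V)-\Sigma_m^{1/2}\theta_m(V)\|$ and the ridge bias $\|\rho^{-2}\Sigma_m^{-1/2}\theta_m(V)\|$ are each at most 1. So $\eta_m(V)$ is within distance 2 of $\zeta=\Sigma_m^{-1/2}\sum_i\phi_i(Y_i-\mathbb EY_i)$.

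The vector $\zeta$ is 2-sub-Gaussian. A net of the sphere shows that, for any projector $\Pi$ of rank at most $j$,

$$\Pr\big\{\|\Pi\zeta\|>C(\sqrt j+t)\big\}\le e^{-t^2}.$$

Taking $j=d$ and a union bound gives $\|\eta_m(V)\|\le\beta$ for all $m$ and $V$, with probability $1-\delta/(2H)$.

Next put $E_m(B'')=\max_V\|\Pi_m(B^\circ,B'')\eta_m(V)\|$. Taking $j=2k$ and a union bound over $\mathcal V_m$ gives $\Pr\{E_m>\alpha+Ct\}\le e^{-t^2}/M$. Integrating this tail,

$$\mathbb E\exp\big((E_m-\alpha)_+^2/(2C^2)\big)\le1+1/M .$$

The tasks are independent. Markov's inequality and a union bound over $\mathcal B$ therefore give, with probability $1-\delta/(2H)$,

$$\sum_m\big(E_m(B'')-\alpha\big)_+^2\le2C^2\log\frac{2eH|\mathcal B|}{\delta}\le\frac{R^2}4\qquad\text{for all }B''\in\mathcal B .$$

**Validity.** The vector $o_m(V)$ lies in the range of $\Pi_m(B^\circ)$, so $D_m(B^\circ,B'')\le E_m(B'')$. Thus $B^\circ$ satisfies (9), and hence so does the selected $\hat B$. Set

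$$x^*_m=\big(D_m(\hat B,B^\circ)-\alpha\big)_++\big(E_m(\hat B)-\alpha\big)_+ .$$

Then $\|x^*\|_2\le R$. For each $V\in\mathcal V_m$,

$$\Pi_m(\hat B)\xi_m-o_m=\big(\Pi_m(\hat B)-\Pi_m(\hat B,B^\circ)\big)\xi_m+\Pi_m(\hat B,B^\circ)\eta_m .$$

This vector has norm at most $2\alpha+x_m^*$. By the second test in (9) and $\|\eta_m\|\le\beta$, its norm is also at most $2\beta$.

Since $\Sigma_m\succeq\rho^{-2}I$, it follows that $\|\hat w\|\le\rho(2+2\beta)$. Rounding $\hat w$ therefore costs at most 1 in $\Sigma_m$-norm. Adding the net error gives

$$\|\hat B\tilde w-\theta_m(V)\|_{\Sigma_m}\le\gamma(x_m^*),$$

and (2) follows by Cauchy–Schwarz. Finally, $\gamma(y)\le2+2\alpha+\min\{y,2\beta\}$. Lemma 1 thus bounds the contribution of stage $h$ by $\lesssim\sqrt k\|\hat u_h\|_1+K(\hat u_h)$. ∎

## Appendix D: Proof of Theorem 3

We use Assouad's method. Let $p$ be uniform on $d$ pairs with features $e_1,\dots,e_d$, and let the reward noise be standard Gaussian.

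Fix $j\le d$, and let $\mathcal H=\{\pm j^{-1/2}\}^j$ occupy the first $j$ coordinates. The actions at $s_{1,m}$ have features $z_m\sqrt{n/d}\,a$ for $a\in\mathcal H$, so their coverage is $z_m$. Partition the tasks into groups. Give each group $g$ an independent uniform $v_g\in\mathcal H$, and set

$$\theta_m=\frac{x_m}4\sqrt{\frac dn}\,(v_g+f_g)\qquad\text{for }m\text{ in group }g .$$

The two instances use the following choices.

- For (a), take $j=k$, singleton groups, $x_m=\sqrt k$ and $f_g=0$.
- For (b), take $j=\lceil d/2\rceil$, $k$ groups, $f_g=te_{j+g}$, and $x\ge0$ attaining $K(z)$. Assign each task in turn to the group with the smallest current sum of $x_m^2$. Every group then has sum at most $2d$.

In both cases the parameters span at most $k$ dimensions, $\|\theta_m\|\le1$, and each group has $\sum x_m^2\le4j$.

Flipping one sign of $v_g$ changes the law of the data by KL divergence $\sum_{m\in g}x_m^2/(8j)\le1/2$. By Pinsker's inequality, the action chosen in task $m$ has each sign wrong with probability at least $1/4$. Each wrong sign costs $x_mz_m/(2j)$. The average gap is thus at least $\langle x,z\rangle/8$, and some choice of the $v_g$ does at least as badly.

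In (b), let $W$ have columns $v_g+te_{j+g}$. Then $W^\top W\succeq t^2I$. Every action at an initial state has $\|W^\top\phi\|\le\sqrt k\|\phi\|$. The projection of $\phi$ on the span of $W$ therefore has norm at most $\sqrt k\|\phi\|/t$. Since $\Gamma_{1,m}\succeq(n/d)I$, the bound on $u^B$ follows. ∎

## Appendix E: Proof of Proposition 4

**The tasks.** Work in $\mathbb R^3\oplus\mathbb R^D$, with $e_0,e_1,e_2$ a basis of the first summand. There are three states.

- The *bad* state has feature $e_0$.
- The *good* state has feature $e_1$.
- The initial state has a *safe* action with feature $e_1$, and *risky* actions $a\in\{\pm1\}^D$ with features $(e_2+a/\sqrt D)/\sqrt2$.

At stage 1, a risky action pays $1/4$ and leads to the bad state with probability $(1-\langle a,\omega\rangle/D)/2$. All other transitions lead to the good state. Each task independently has one of two equally likely types.

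- In type I, $\omega$ is uniform on $\{\pm1\}^D$, and the bad state pays $0$ at stage 2.
- In type II, $\omega=0$, and the bad state pays $-1$ at stage 2.

All remaining rewards are zero.

These are linear MDPs with backup parameters of bounded norm. Indeed,

$$1=\langle\phi,e_0+e_1+\sqrt2e_2\rangle,\qquad\mathbf 1\{\text{risky}\}=\sqrt2\langle\phi,e_2\rangle,\qquad\frac{\langle a,\omega\rangle}D\,\mathbf 1\{\text{risky}\}=\sqrt{\frac2D}\langle\phi,\omega\rangle .$$

For every policy, $Q^\pi_1=\pm\frac14\mathbf 1\{\text{risky}\}$, with the plus sign in type I. Also $Q_2^\pi$ is $0$ or $-\langle\phi,e_0\rangle$. So the value parameters lie on one line at each stage.

**The data.** Let $p$ put mass $1/2$ on the safe action and spread the rest uniformly over the risky ones. Take $n=\lfloor D^{3/2}\rfloor$ samples per task and stage.

An optimal policy plays $a=\omega$ in type I and the safe action in type II. It never visits the bad state. The covariance comparison in Appendix B gives $\hat u_{h,m}\lesssim\sqrt{D/n}\lesssim D^{-1/4}$.

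**The types are hard to distinguish.** Only a task's own stage-1 transitions carry information about its type. We use Ingster's second moment method. For one sample, the likelihood ratios of $\omega$ and $\omega'$ against type II have inner product $1+\langle\omega,\omega'\rangle/(2D^2)$. Hence

$$1+\chi^2=\mathbb E\Big(1+\frac{\langle\omega,\omega'\rangle}{2D^2}\Big)^n\le\cosh\Big(\frac n{2D^2}\Big)^D\le e^{1/8}.$$

The total variation distance between the types is thus below $1/5$. Any algorithm chooses wrongly between safe and risky with probability at least $2/5$, and then loses $1/4$. Its average total gap is at least $M/10$.

**Normalization.** Shi and Wu write transitions as $\langle\phi,\psi(s^+)\rangle$ with $\psi\ge0$ and $\|\psi\|_1=1$. Three changes put the example in this form:

1. Replace $\phi$ by $(\phi,-\phi)/\sqrt2$, and $\psi$ by $\sqrt2(\psi_+,\psi_-)$.
2. Split each next state into identical copies until every $\|\psi\|_1\le1$.
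3. Pad $\psi$ with one coordinate on which $\phi$ vanishes.

Values, parameter norms, coverage and information are unchanged, and $d=2D+7$. Take $M=d$. ∎
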